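# Complete Monitor-Triggered Synthesis from Reachability Queries, and the Assumptions That Allow It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In monitor-triggered temporal logic a symbolic, possibly infinite-state monitor starts an LTL obligation, either once or repeatedly. Azzopardi, Piterman and Schneider synthesise controllers for this logic by attaching a finite machine to the unchanged monitor. Their procedure is incomplete and admits only restricted environment assumptions. We show that, for every LTL assumption, finitely many reachability queries to the monitor decide whether there is a controller that stays silent while the monitor runs. For unrestricted controllers we prove a dichotomy, which covers simple triggers under all LTL assumptions and repeating triggers under all suffix-closed ones. If the assumption satisfies a decidable condition that we call *tameness*, then finitely many queries decide realisability, and a finite machine attached to the monitor suffices whenever any controller does. Otherwise both statements fail for a fixed co-safety guarantee over additional inputs, and realisability is undecidable for context-free monitors, although their reachability queries are decidable.

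**Keywords:** synthesis · temporal logic · monitoring · environment assumptions · completeness

## 1 Introduction

Reactive synthesis turns a declarative specification into a program. Counting, parameters and long event sequences, however, are awkward to state in LTL and expensive to synthesise. Azzopardi, Piterman and Schneider [2] proposed moving such concerns into a monitor, which watches the inputs and hands over to a synthesised controller when it flags. Their specifications have the form $\gamma\to M{:}\phi$ or $\gamma\to(M;\varphi)^*$, where $\gamma$ is an assumption, $M$ is a monitor, and the guarantee is triggered once or repeatedly.

Their main theorem [2, Theorem 4] applies when $\gamma$ is a conjunction of invariants, transition invariants and recurrence properties. It states that a controller for the plain implication from $\gamma$ to the guarantee can be attached to any monitor. They point out that the converse fails, and they leave both general assumptions and completeness open.

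A complete procedure must learn something about the monitor, since $\mathbf{tt}\to M{:}\mathbf{ff}$ is realisable exactly when $M$ cannot flag. We therefore allow *reachability queries*, which ask whether $M$ can flag on a word of a given regular language. These are ordinary verification questions and involve no game on the monitor. We ask when they are enough.

We make three contributions.

First, for **every LTL assumption**, every monitor and both triggers, finitely many queries decide whether there is a controller that is silent until the monitor flags, as the controllers of [2] are. When there is one, we construct one from the unchanged monitor and a finite machine. The queries depend on neither the monitor nor the guarantee, and the remaining work is doubly exponential in the formulas (Theorem 2(a)).

Second, we obtain completeness with respect to **all controllers** for *tame* assumptions (Theorem 2(b)). For repeating triggers we also require the assumption to be suffix-closed or uniformly tame. The result covers, with both triggers, every assumption over inputs alone. It also covers every assumption in which each output has a single polarity outside fairness subformulas.

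Third, **tameness is necessary**, provided that monitors and guarantees may use propositions that the assumption does not mention. This gives an exact and decidable classification of all LTL assumptions for simple triggers, and of all suffix-closed ones for repeating triggers (Theorem 4). In particular, every assumption admitted in [2] is classified for both triggers.

**Related Work** The closest work is [2], from which we take the logic, tight witnesses and the transfer of control. The same authors survey combinations of monitors and synthesis in [3]. Kupferman and Vardi [13] solve synthesis for regular-expression triggers, building the triggers into the automata they use. Recent methods for infinite-state synthesis [1,10] handle much more general games, but they address an undecidable problem and need not terminate.

Finkbeiner et al. [9] also separate the work on a formula from the work on a model. For safety specifications they construct a universal controller, whose moves are guarded by tree automata that are evaluated on the states of a plant. We allow liveness, and we ask when finitely many *word* queries, fixed in advance, suffice. Such queries are also known as regular realisability problems [18].

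Our *core* of an assumption removes the positions from which the controller can force a violation. This idea is familiar from work on well-separation [11,14]. Our greedy policy is in the spirit of dominant strategies [7], and the inclusion order on residuals was used by Colcombet et al. [6] to measure memory in safety games.

## 2 Preliminaries

The propositions $\mathcal P$ are split into inputs and outputs. We put $I=2^{\mathcal P_{in}}$, $O=2^{\mathcal P_{out}}$ and $\Sigma=I\times O$. For a word $w$ we write $w_t$, $w_{<t}$, $w_{\ge t}$ and $w_{s..t}$ for its letters, prefixes, suffixes and factors, and $\mathrm{in}(w)$ for its input projection.

The *residual* of $A\subseteq\Sigma^\omega$ after $u\in\Sigma^*$ is $u^{-1}A=\{w\mid uw\in A\}$. The set of residuals of $A$ is $\mathcal R(A)$. Throughout, $n$ is $|\mathcal P|$ plus the lengths of the assumption and the guarantee. The monitor does not count towards $n$.

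**Linear Temporal Logic** Formulas are in negation normal form over $X$, $U$ and $G$, and we identify a formula with its set of models. A *co-safety* formula $\varphi$ does not use $G$. It is also evaluated on non-empty finite words, where $X$ and $U$ must find their witnesses inside the word. A *tight witness* is a finite word that satisfies $\varphi$ and has no strict prefix that does. The tight witnesses form a prefix-free set $T(\varphi)$.

**Realisability** A *controller*, or strategy, is a function $f:I^+\to O$. Equivalently, it is a possibly infinite Mealy machine. We write $f[u]\in\Sigma^*$ for its finite play on $u\in I^*$. It *realises* a specification if all its infinite plays satisfy the specification.

The controller *enforces $W$ on* $a\in I$ if it has a strategy all of whose plays with first input $a$ lie in $W$. The environment *enforces $W$ on* $a$ if it has a strategy that begins with $a$ and all of whose plays lie in $W$.

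**Automata and Games** We use the following standard facts.

- **(F1)** An LTL formula can be translated, in time $2^{2^{O(n)}}$, to a deterministic parity automaton (DPA) with $2^{2^{O(n)}}$ states and $2^{O(n)}$ priorities [19,15]. Inclusion between DPAs is decidable in polynomial time. Every non-empty $\omega$-regular language contains an ultimately periodic word.
- **(F2)** Games with $\omega$-regular objectives are determined [5]. A Rabin game of size $m$ with $k$ pairs can be solved in time $(mk)^{O(k)}$, and this yields a positional strategy that wins from all winning positions of the Rabin player [8,16]. A disjunction of parity conditions is a Rabin condition with at most one pair for each priority of each disjunct.
- **(F3)** For co-safety $\varphi$, we have $w\models\varphi$ iff $w$ has a prefix in $T(\varphi)$. A deterministic finite automaton (DFA) for $T(\varphi)$ can be built in time $2^{2^{O(n)}}$ [12,2].

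### 2.1 Flagging Monitors

A *monitor* $M$ is a deterministic automaton over $I$ with variables of arbitrary types, guarded updates and flagging states [2]. It does not flag initially, and it flags at most once. We use only its *flagging language* $L(M)\subseteq I^+$, the prefix-free set of words on whose last letter it flags.

Every decidable prefix-free subset of $I^+$ is a flagging language, because a monitor can store its input in a variable. A *context-free monitor* is one that is given together with a context-free grammar for $L(M)$.

**Queries** A *reachability query* is a regular language $B\subseteq I^*$, given by a DFA. Its answer says whether $L(M)\cap B\neq\emptyset$. For context-free monitors, queries can be answered in polynomial time by the usual product construction [4].

**Wrappers** A *wrapper* is a finite Mealy machine $C$ with inputs $I\times\{0,1\}$ and outputs $O\times\{0,1\}$. It defines a controller $M\blacktriangleright C$ as follows. At each step $M$ reads the input. Then $C$ receives the input and a bit saying whether $M$ has just flagged. It chooses the output, and whether to reset $M$ to its initial configuration. The controllers of [2] have this form.

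## 3 Monitors as Triggers under General Assumptions

We recall the logic, stating the semantics of repetition in terms of rounds.

**Definition 1 (Monitor-Triggered Temporal Logic [2]).** A specification is $\pi=\gamma\to\pi'$, where $\gamma$ is an LTL formula and $\pi'$ is a *simple trigger* $M{:}\phi$ with $\phi$ in LTL, or a *repeating trigger* $(M;\varphi)^*$ with $\varphi$ co-safety.

The first *round* of $w\in\Sigma^\omega$ starts at position $0$. A round that starts at $s$ is *triggered* at $j\geq s$ if $\mathrm{in}(w_{s..j})\in L(M)$.

1. For a simple trigger there is only one round. We have $w\models M{:}\phi$ iff $w_{\ge j}\models\phi$ whenever this round is triggered at $j$.
2. For a repeating trigger, a round triggered at $j$ is *completed* at $k\ge j$ if $w_{j..k}\in T(\varphi)$. The next round then starts at $k+1$. We have $w\models(M;\varphi)^*$ iff every triggered round is completed.
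3. We have $w\models\gamma\to\pi'$ iff $w\notin\gamma$ or $w\models\pi'$. We use this notation for $\omega$-regular assumptions as well.

The displayed clause for $M{:}\phi$ in [2] quantifies existentially over $j$. We follow the universal reading used in the text and proofs of that paper.

An assumption is *suffix-closed* if $u^{-1}\gamma\subseteq\gamma$ for all $u$. Every formula $G\psi$ is suffix-closed. We call the assumptions admitted in [2] *basic*. They are the conjunctions of formulas $GF\alpha$ and $G\beta$, where $\alpha$ is Boolean and $\beta$ is a Boolean condition on the current and the next letter. Basic assumptions are suffix-closed. The next proposition isolates the restart argument of [2].

**Proposition 1.** *Every controller for $\gamma\to(M;\varphi)^*$ realises $\gamma\to M{:}\varphi$. If $\gamma$ is suffix-closed, then a controller for the latter yields one for the former, and a wrapper that never resets $M$ yields a wrapper.*

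*Proof.* The first claim follows from (F3). For the second, restart the given controller, and the monitor, after each completed round. A wrapper can do this using the DFA for $T(\varphi)$. Suppose that some round is triggered and never completed. The suffix from the start of that round is a play of the given controller and violates $M{:}\varphi$. So it violates $\gamma$, and by suffix-closure so does the whole play. ∎

### 3.1 The Core of an Assumption

An assumption that mentions outputs may let the controller force its violation. We first remove the words along which this is possible.

**Definition 2 (Core).** An input $a$ is an *exit* of an $\omega$-regular language $r$ if the controller enforces $\Sigma^\omega\setminus r$ on $a$. We put
$$\mathrm{core}(r)=\{w\in r\mid \text{for all }t,\ \mathrm{in}(w_t)\text{ is not an exit of }w_{<t}^{-1}r\}.$$
From now on $K=\mathrm{core}(\gamma)$.

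**Proposition 2.**

- *(a) The map $\mathrm{core}$ is monotone. The residual $(a,o)^{-1}\mathrm{core}(r)$ is empty if $a$ is an exit of $r$, and equals $\mathrm{core}((a,o)^{-1}r)$ otherwise.*
- *(b) If $s\in\mathcal R(K)$ contains a word with first input $a$, then the environment enforces $s$ on $a$.*
- *(c) The specification $\gamma\to\pi'$ is realisable iff $K\to\pi'$ is. A wrapper for the latter yields one for the former, which is larger by a factor $2^{2^{O(n)}}$ and makes no additional resets.*
- *(d) A DPA for $K$ can be computed within the bounds of (F1).*

The proof is in Appendix A.

### 3.2 Tame Assumptions

While the monitor runs, the outputs affect only the residual of the assumption. A smaller residual is a stronger promise from the environment, so the controller should make the residual as small as it can. It faces a real choice only when there are several minimal options.

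**Definition 3 (Policy).** A *policy* for $A$ assigns a non-empty set $\mu(r,a)\subseteq O$ to each $r\in\mathcal R(A)$ and $a\in I$.

- A *$\mu$-path from $r$* is a word $u\in\Sigma^*$ in which each letter $u_t=(a,o)$ satisfies $o\in\mu(u_{<t}^{-1}r,a)$. It *ends in* $u^{-1}r$.
- A residual $s$ is a *fork* if $|\mu(s,a)|\ge2$ for some $a$.
- The *depth* of $\mu$ at $r$ is the least $d\in\mathbb N\cup\{\infty\}$ such that every $\mu$-path from $r$ that ends in a fork is shorter than $d$.

A controller for $A\to\pi'$ *obeys* $\mu$ if it chooses its output from $\mu(r,a)$ at every position at which the current round is still untriggered. Here $r$ is the current residual of $A$ and $a$ is the current input. The triggering position itself is unconstrained.

We use three policies.

- The *full* policy allows all outputs, so every controller obeys it.
- The *quiet* policy for $\gamma$ allows only the empty output. A controller that obeys it is *quiet*. The controllers of [2] are quiet.
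- The *greedy* policy for $K$ allows exactly one output for each inclusion-minimal member of $\{(a,o)^{-1}r\mid o\in O\}$.

**Definition 4 (Tameness).** The assumption $\gamma$ is *tame* if the greedy policy has finite depth at $K$. It is *uniformly tame* if the depth is finite at every residual of $K$, and *fork-free* if the greedy policy has no forks.

These notions do not depend on which outputs represent the minimal residuals. They are also unaffected by propositions that do not occur in $\gamma$, since a winning strategy of either player can ignore them.

**Proposition 3.**

- *(a) The three properties are decidable, and all depths are computable, in time $2^{2^{O(n)}}$. A finite depth is at most $|\mathcal R(K)|$.*
- *(b) Suppose that, outside subformulas of the form $GF\psi$ and $FG\psi$, no output occurs in $\gamma$ both positively and negatively. Then $\gamma$ is fork-free.*
- *(c) If $\gamma$ is basic, then $|\mathcal R(K)|\le|\Sigma|+2$.*

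The proof is in Appendix A.

## 4 Complete Synthesis of Monitor-Triggered Controllers

### 4.1 Handing Over Control

Let $A$ be $\gamma$ or $K$, let $\mathcal R=\mathcal R(A)$, and let $\mu$ be a policy for $A$. We describe the two phases of a round by two operators.

The first operator concerns the guarantee and does not mention the monitor. For $r\in\mathcal R$ and $Y\subseteq\mathcal R$, define $W_r(Y)\subseteq\Sigma^\omega$ as follows.

- For a simple trigger, $w\in W_r(Y)$ iff $w\notin r$ or $w\models\phi$.
- For a repeating trigger, $w\in W_r(Y)$ iff either $w$ has a prefix $v\in T(\varphi)$ with $v^{-1}r\in Y$, or $w$ has no prefix in $T(\varphi)$ and $w\notin r$.

Then put
$$\mathrm{Good}(Y)=\{(r,a)\in\mathcal R\times I\mid\text{the controller enforces }W_r(Y)\text{ on }a\}.$$

The second operator concerns the monitor and does not mention the guarantee. For $H\subseteq\mathcal R\times I$, let $\mathrm{Safe}_\mu(H)$ be the set of residuals $r$ that have a *witness*. This is a strategy $g$ whose finite plays are $\mu$-paths from $r$ and which satisfies
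$$(g[u]^{-1}r,\,a)\in H\qquad\text{for all }u\in I^*,\ a\in I\text{ with }ua\in L(M).\tag{1}$$

Both operators are monotone. Let $Z_\mu$ be the greatest fixed point of $Y\mapsto\mathrm{Safe}_\mu(\mathrm{Good}(Y))$. For a simple trigger this map is constant.

**Theorem 1.** *For every LTL assumption, every monitor and both triggers, $A\to\pi'$ is realised by a controller that obeys $\mu$ iff $A\in Z_\mu$.*

*Proof Sketch.* By alternating witnesses with strategies for $\mathrm{Good}(Z_\mu)$, the controller starts every round in $Z_\mu$. Conversely, the residuals from which a suitable controller exists form a post-fixed point. The full proof is in Appendix B.

The main theorem of [2] is a special case. If $\gamma$ is suffix-closed and the plain implication from $\gamma$ to the guarantee is realisable, then $\mathrm{Good}(\mathcal R)=\mathcal R\times I$ for $A=\gamma$. Hence $Z_{\mathrm{quiet}}=\mathcal R$ for every monitor.

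### 4.2 Synthesis from Reachability Queries

In general, computing $\mathrm{Safe}_\mu$ means solving a game on the monitor. For a policy of finite depth, queries are enough.

**Theorem 2.** *Let $\pi=\gamma\to\pi'$, with an arbitrary monitor $M$.*

- *(a) For every LTL assumption $\gamma$ and both triggers, reachability queries decide whether $\pi$ has a quiet controller. In this case put $d=0$.*
- *(b) Reachability queries decide whether $\pi$ is realisable in each of the following cases:*
  - *$\gamma$ is tame, and the trigger is simple or $\gamma$ is suffix-closed. Here $d$ is the depth of the greedy policy at $K$.*
  - *$\gamma$ is uniformly tame. Here $d$ is the largest depth of the greedy policy at a residual of $K$.*

*In all cases the queries are fixed in advance and depend on neither $M$ nor the guarantee. Apart from answering them, the procedure takes time $|I|^d\cdot2^{2^{O(n)}}$. On a positive instance it returns a wrapper $C$ such that $M\blacktriangleright C$ realises $\pi$.*

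*Proof Sketch.* Both operators preserve downward closure under inclusion, so greedy outputs lose nothing. After $d$ steps of a round, the quiet or greedy policy has no choices left. From then on the residual is computed from the inputs by a DFA, and queries tell us in which of its states the monitor can flag. The first $d$ steps are solved by backward induction. The full proof is in Appendix B.

The time bound also bounds the number of queries, their size, and the size of the wrapper.

**Corollary 1.** *Let $\gamma$ be fork-free, or basic and tame. Then, for both triggers, realisability and synthesis take time $2^{2^{O(n)}}$ relative to reachability queries. For context-free monitors the total time is $2^{2^{O(n)}}$ times a polynomial in the size of the grammar.*

*Proof.* In the first case $d=0$. In the second, $d\le|\Sigma|+2$ by Proposition 3. ∎

The dependence on $n$ has to be doubly exponential. With $\gamma=\mathbf{tt}$ and a monitor that flags immediately, the problem is LTL realisability, which is 2EXPTIME-complete [16,17].

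### 4.3 Tameness Is Necessary

Tameness was defined through one particular policy. We now show that, without it, no other use of wrappers or queries is complete.

**Theorem 3.** *Let $\gamma$ be an LTL formula that is not tame. After adding input propositions, there is a co-safety formula $\varphi$ such that the specifications $\pi_M=\gamma\to M{:}\varphi$ have the following properties.*

- *(a) For some monitor $M$ with a single integer counter, $\pi_M$ is realisable, but no controller $M\blacktriangleright C$ with $C$ a wrapper realises it.*
- *(b) For every finite set of queries there are finite-state monitors $M$ and $M'$ that give the same answers, such that $\pi_M$ is realisable and $\pi_{M'}$ is not.*
- *(c) Realisability of $\pi_M$ is undecidable for context-free monitors $M$.*

*Proof Sketch.* We design a guarantee with which the environment can test whether the current residual is included in a prescribed one. These tests force the controller along a greedy path that repeats a cycle and then reaches a fork. During the repetitions, the additional inputs spell a word $c\in\{0,1\}^*$. The monitor demands one branch of the fork if $c\in L_1$, and another if $c\in L_2$. A controller therefore separates $L_1$ from $L_2$, and a wrapper separates them by a regular language. The full proof is in Appendix B.

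Our main theorem follows.

**Theorem 4 (Dichotomy).** *Fix an LTL assumption $\gamma$. Consider either all specifications $\gamma\to M{:}\phi$ or, if $\gamma$ is suffix-closed, all specifications $\gamma\to(M;\varphi)^*$. Monitors and guarantees may use propositions that do not occur in $\gamma$. The following are equivalent.*

1. *$\gamma$ is tame.*
2. *Every realisable specification is realised by $M\blacktriangleright C$ for some wrapper $C$.*
3. *For each set of propositions and each guarantee, there is a finite set of queries whose answers determine realisability for all monitors.*
4. *For each set of propositions and each guarantee, realisability is decidable for context-free monitors.*

*Whether these conditions hold is decidable in doubly exponential time.*

*Proof.* Theorem 2(b) shows that 1 implies 2, 3 and 4. If 1 fails, Theorem 3 refutes 2, 3 and 4 for simple triggers. When $\gamma$ is suffix-closed, Proposition 1 transfers the three counterexamples to repeating triggers. The last claim is Proposition 3(a). ∎

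## 5 Case Studies

### 5.1 Requests and Timeouts

Let $\mathit{req}$ and $\mathit{ack}$ be inputs and $\mathit{open}$ an output. Take $\gamma=G(\mathit{req}\to F\,\mathit{ack})$ and $\varphi=F(\mathit{ack}\wedge\mathit{open})$. The theorem of [2] does not apply, because $\gamma$ is not basic and $\gamma\to\varphi$ is unrealisable.

The assumption is fork-free and suffix-closed. Its residuals are $\gamma$ and, while a request is pending, $\gamma\wedge F\,\mathit{ack}$. The only pair outside $\mathrm{Good}(\mathcal R)$ is $(\gamma,\emptyset)$. So, with either trigger, the specification is realisable iff $M$ cannot flag on an empty input while no request is pending. This is a single query. A monitor that flags once a request has waited $k$ steps passes it, and the same wrapper works for all $k$.

Without suffix-closure the fixed point matters. Let $\gamma=\varphi=F\,\mathit{ack}$, and let $M$ flag immediately. Although $\gamma\to\varphi$ is valid, the repeating specification is unrealisable, since the environment may acknowledge only once. The iteration yields $\{\gamma,\Sigma^\omega\}$, then $\{\gamma\}$, and then $\emptyset$.

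### 5.2 Actuators

Let $o$ be an output and $i$ an input. The assumption $G(o\to Xi)$ is fork-free. With guarantee $i$ and a monitor that always flags on the second letter, the specification is realised by always emitting $o$. No quiet controller realises it. Thus Theorem 2(b) finds controllers that the architecture of [2] excludes.

The basic assumption $\gamma=G(o\leftrightarrow Xi)$ is not tame. Its residuals $\gamma\wedge i$ and $\gamma\wedge\neg i$ are incomparable, and the choice between them recurs at every step. So the incompleteness of [2] cannot be removed for all basic assumptions while keeping a wrapper around the unchanged monitor. In contrast, the one-off assumption $o\leftrightarrow Xi$ is tame, with depth $1$.

## 6 Discussion

For assumptions that are not tame, two options remain. One may ask for a quiet controller, and then Theorem 2(a) is complete. Or one may apply Theorem 1 with the full policy. The monitor then enters only through safety games on pairs of a configuration and a residual, and all liveness reasoning stays on finite automata for the formulas.

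Our results have two limits. For repeating triggers under assumptions that are not suffix-closed, we prove that uniform tameness is sufficient, but we give no matching necessary condition. Also, our general bound on a finite depth is doubly exponential. So for arbitrary tame assumptions, Theorem 2(b) gives only a triply exponential time bound.

## 7 Conclusions

We have made monitor-triggered synthesis complete relative to reachability queries: for quiet controllers under all LTL assumptions, and for all controllers under the tameness conditions of Theorem 2(b). For simple triggers, and for repeating triggers under suffix-closed assumptions, tameness is exactly the condition under which this is possible.

**Future Work** The main open case is the classification of the remaining assumptions for repeating triggers. It would also be useful to classify pairs of an assumption and a guarantee, since a particular guarantee may be insensitive to the forks of its assumption. We have not implemented the procedure.

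## A Proofs for Section 3

**Proof of Proposition 2.**

(a) If $r\subseteq r'$, then for all $u$ every exit of $u^{-1}r'$ is an exit of $u^{-1}r$. This gives monotonicity. The second claim follows by separating the case $t=0$ in Definition 2.

(b) Since $s\neq\emptyset$, part (a) gives $s=\mathrm{core}(r)$ for some $r\in\mathcal R(\gamma)$, and $a$ is not an exit of $r$. By determinacy, the environment has a strategy $e$ that enforces $r$ on $a$. If a play of $e$ met an exit, the controller could continue from that point against $e$ and produce a play outside $r$. Hence all plays of $e$ lie in $\mathrm{core}(r)$.

(c), (d) As $K\subseteq\gamma$, a controller for $\gamma\to\pi'$ realises $K\to\pi'$. Conversely, let $f$ realise $K\to\pi'$. Follow $f$ until the current input is an exit of the current residual of $\gamma$, and from then on force a violation of $\gamma$. A resulting play that satisfies $\gamma$ has met no exit. It is therefore a play of $f$ that lies in $K$, so it satisfies $\pi'$.

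The exits, and a positional strategy that forces the violation, are obtained by solving the parity game on a DPA for $\gamma$. A wrapper thus only needs to track this DPA in addition. Redirecting the transitions on exits to a rejecting sink gives a DPA for $K$. ∎

**Proof of Proposition 3.**

(a) The residuals of $K$ are the languages of the reachable states of its DPA. By (F1) we can compute their inclusion order, and hence the greedy policy. A greedy path of length at least $|\mathcal R(K)|$ repeats a residual and can be pumped. So the depth at $r$ is infinite iff some greedy path from $r$ passes through a cycle and ends in a fork. Otherwise the depth is at most $|\mathcal R(K)|$. The test and the depths are polynomial-time graph computations.

(b) Let $o^*$ consist of the outputs that occur negatively outside the subformulas $GF\psi$ and $FG\psi$. Every output literal occurring outside these subformulas is false under $o^*$. Replacing the output at one position by $o^*$ therefore turns none of these literals from false to true. It also leaves the truth of each $GF\psi$ and $FG\psi$ unchanged at every position.

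All connectives are monotone, so $(a,o^*)^{-1}r\subseteq(a,o)^{-1}r$ for all $r\in\mathcal R(\gamma)$, $a\in I$ and $o\in O$. By Proposition 2(a), the same holds for the residuals of $K$. Thus there is always a least successor, and there are no forks.

(c) Let $u$ be non-empty, with last letter $\sigma$. If two consecutive letters of $u$ violate a conjunct $G\beta$, then $u^{-1}\gamma=\emptyset$. Otherwise $u^{-1}\gamma=\sigma^{-1}\gamma$. By Proposition 2(a), each residual of $K$ is therefore $\emptyset$, $K$, or $\mathrm{core}(\sigma^{-1}\gamma)$ for some $\sigma\in\Sigma$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

Write $Z=Z_\mu$, and suppose that $A\in Z$. We define a controller that starts every round with a residual $r\in Z$. It plays a witness for $r\in\mathrm{Safe}_\mu(\mathrm{Good}(Z))$ on the inputs of the round, until the monitor flags. Let $a$ be the input at the flagging position, and let $s$ be the residual just before it. By (1), $(s,a)\in\mathrm{Good}(Z)$. From this position on, the controller plays a strategy $h$ that enforces $W_s(Z)$ on $a$.

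For a simple trigger, the suffix from this position either satisfies $\phi$ or lies outside $s$. In the latter case the whole play lies outside $A$.

For a repeating trigger, suppose first that a tight witness $v$ appears. It extends to a play of $h$, and $T(\varphi)$ is prefix-free, so $v^{-1}s\in Z$. The controller then starts the next round. If no tight witness appears, the suffix lies outside $s$, and the whole play lies outside $A$.

In both cases the controller obeys $\mu$ and realises $A\to\pi'$.

For the converse, let $Y$ be the set of $r\in\mathcal R$ such that $r\to\pi'$ has a controller that obeys $\mu$. It suffices to show $Y\subseteq\mathrm{Safe}_\mu(\mathrm{Good}(Y))$, since this implies $Y\subseteq Z$.

Take $r\in Y$, with controller $f$. Let $g$ agree with $f$ on input words that have no prefix in $L(M)$, and follow $\mu$ arbitrarily elsewhere. For the full policy we may take $g=f$. We show that $g$ is a witness.

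Let $ua\in L(M)$. As $L(M)$ is prefix-free, $g[u]=f[u]$. Put $s=f[u]^{-1}r$. Let $w$ be any play with first input $a$ of the strategy $u'\mapsto f(uu')$. Then $f[u]w$ is a play of $f$ whose first round is triggered at $|u|$, and it lies in $r$ iff $w\in s$. There are three cases.

- The trigger is simple. Then $w\notin s$ or $w\models\phi$.
- The trigger repeats and $w$ has no prefix in $T(\varphi)$. Then $f[u]w\not\models\pi'$, so $w\notin s$.
- The trigger repeats and $w$ has a prefix $v\in T(\varphi)$. For every $w'$, the rounds of $f[u]vw'$ after the first are exactly the rounds of $w'$. So the continuation of $f$ after $f[u]v$ obeys $\mu$ and realises $v^{-1}s\to\pi'$. Hence $v^{-1}s\in Y$.

In each case $w\in W_s(Y)$. Therefore $(s,a)\in\mathrm{Good}(Y)$, as required. ∎

### B.2 Proof of Theorem 2

**Lemma 1.** *For $A=K$ we have $Z_{\mathrm{greedy}}=Z_{\mathrm{full}}$.*

*Proof.* Call a subset of $\mathcal R$ or of $\mathcal R\times I$ *closed* if membership is preserved when a residual is replaced by a smaller one.

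If $Y$ is closed and $r'\subseteq r$, then $W_r(Y)\subseteq W_{r'}(Y)$. So $\mathrm{Good}(Y)$ is closed. If $H$ is closed, then under the full policy a witness for $r$ is also a witness for every residual $r'\subseteq r$. So $\mathrm{Safe}_{\mathrm{full}}(H)$ is closed. Hence the iteration from $\mathcal R$ down to $Z_{\mathrm{full}}$ involves only closed sets.

It remains to show $\mathrm{Safe}_{\mathrm{full}}(H)\subseteq\mathrm{Safe}_{\mathrm{greedy}}(H)$ for closed $H$, as the reverse inclusion is trivial. Let $g$ be a witness for $r$. We define a greedy strategy $g'$ by induction, maintaining
$$g'[u]^{-1}r\subseteq g[u]^{-1}r.$$
Let $s=g'[u]^{-1}r$ and $a\in I$. Choose a greedy output $g'(ua)$ that leads from $s$ to a minimal successor contained in $(a,g(ua))^{-1}s$. By the induction hypothesis, this successor is contained in $g[ua]^{-1}r$. As $H$ is closed, $g'$ satisfies (1). ∎

**Lemma 2.** *For a policy $\mu$ and $d\in\mathbb N$, there is a set of queries, depending only on $\mu$ and $d$, with the following property. Given their answers and a set $H$, one can decide whether $r\in\mathrm{Safe}_\mu(H)$, for all $r$ at which $\mu$ has depth at most $d$. Building the queries and deciding take time $|I|^d\cdot\mathrm{poly}(d,|\mathcal R|,|\Sigma|)$. The witnesses obtained need to remember only the current residual and the first $d$ inputs.*

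*Proof.* Fix an output $\mu_0(s,a)\in\mu(s,a)$ for all $s$ and $a$. Put $\delta(s,a)=(a,\mu_0(s,a))^{-1}s$, and extend $\delta$ to input words. The queries are the singletons $\{x\}$ with $1\le|x|\le d$, and the languages
$$B_{x,s,s',a}=\{xua\mid u\in I^*,\ \delta(s,u)=s'\}\qquad(x\in I^d,\ s,s'\in\mathcal R,\ a\in I).$$
Each has a DFA with $O(d+|\mathcal R|)$ states.

Define $V_x\subseteq\mathcal R$ for $|x|\le d$ by backward induction.

- If $|x|=d$, then $s\in V_x$ iff $(s',a)\in H$ whenever $L(M)\cap B_{x,s,s',a}\ne\emptyset$.
- If $|x|<d$, then $s\in V_x$ iff two conditions hold for every $a\in I$. First, $xa\in L(M)$ implies $(s,a)\in H$. Second, some $o\in\mu(s,a)$ satisfies $(a,o)^{-1}s\in V_{xa}$.

We claim that $s\in V_x$ iff some strategy $g$ follows $\mu$ from $s$, uses $\mu_0$ from position $d-|x|$ on, and satisfies $(g[u]^{-1}s,a)\in H$ whenever $xua\in L(M)$. For $|x|=d$ the only candidate strategy has $g[u]^{-1}s=\delta(s,u)$, so the claim restates the definition. For $|x|<d$, split $g$ into its first output and its continuation, for each first input, and apply the induction hypothesis.

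If the depth at $r$ is at most $d$, then every strategy that follows $\mu$ from $r$ uses $\mu_0$ from position $d$ on. Hence $r\in\mathrm{Safe}_\mu(H)$ iff $r\in V_\varepsilon$. A witness takes the outputs found in the second clause for $d$ steps, and then follows $\mu_0$. ∎

We now prove the theorem. For (a), take $A=\gamma$ and the quiet policy, which has depth $0$ everywhere. For (b), take $A=K$ and the greedy policy. In the first case of (b), Proposition 1 lets us assume that the trigger is simple. By Theorem 1, together with Proposition 2(c) and Lemma 1 in case (b), we must decide whether $A\in Z_\mu$.

*Computing $\mathrm{Good}$.* For a simple trigger, take the product of DPAs for $A$ and $\phi$. The objective, that the first rejects or the second accepts, is a Rabin condition with $2^{O(n)}$ pairs.

For a repeating trigger, take the product of the DPA for $A$ with the DFA for $T(\varphi)$. When the DFA accepts, move to a winning or losing sink according to whether the current residual lies in $Y$. A play that reaches no sink is won iff the DPA rejects.

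By (F1)–(F3), in both cases we obtain $\mathrm{Good}(Y)$ and a positional strategy in time $2^{2^{O(n)}}$.

*Deciding membership in $Z_\mu$.* For a simple trigger we apply Lemma 2 once, at $r=A$. For a repeating trigger, the depth is at most $d$ at every residual. We then iterate from $Y=\mathcal R$ at most $|\mathcal R|+1$ times, using the same answers each time.

*The wrapper.* It implements the controller from the proof of Theorem 1. It stores the phase of the round, the state of the DPA for $A$, at most $d$ inputs of the round, and the state of the automaton for the guarantee. Before the flag it plays the witness from Lemma 2. From the flag on it plays the positional strategy for $\mathrm{Good}(Z_\mu)$. It resets $M$ exactly when a round is completed, and so never for a simple trigger.

In case (b) we finally apply Proposition 2(c), and then Proposition 1 if we reduced to a simple trigger. All steps stay within the stated bound. ∎

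### B.3 Proof of Theorem 3

Let $\mathcal R=\mathcal R(K)$. We first construct guarantees that test the current residual.

**Lemma 3.** *For every ultimately periodic $w\in\Sigma^\omega$ there is a co-safety formula $\varphi_w$ such that, for all $s\in\mathcal R$, the controller enforces $s\to\varphi_w$ on $\mathrm{in}(w_0)$ iff $w\notin s$.*

*Proof.* The formula $\varphi_w$ says that, for some $t$, the play agrees with $w$ before position $t$ and its input at $t$ differs from $\mathrm{in}(w_t)$. To express this, let $w=uv^\omega$, $\ell=|v|$ and $m=|uv|$. Writing Boolean conditions on a letter in brackets, put
$$\mathit{pre}_t=\bigwedge_{j<t}X^j[\text{letter}=w_j],\qquad
\mathit{same}=\bigwedge_{e\in\mathcal P}(e\leftrightarrow X^\ell e),\qquad
\mathit{diff}=\bigvee_{e\in\mathcal P_{in}}(e\leftrightarrow X^\ell\neg e),$$
$$\varphi_w=\bigvee_{t<m}\big(\mathit{pre}_t\wedge X^t[\text{input}\neq\mathrm{in}(w_t)]\big)\ \vee\ \big(\mathit{pre}_m\wedge X^{|u|}(\mathit{same}\;U\,\mathit{diff})\big).$$
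The last disjunct covers $t\ge m$ by periodicity. In negation normal form, $\varphi_w$ is co-safety.

Suppose that $w\notin s$. The controller plays the outputs of $w$. Either the play is $w$, which lies outside $s$, or an input deviates first and $\varphi_w$ holds.

Suppose that $w\in s$. The environment plays the inputs of $w$ as long as the outputs agree with $w$. If they always agree, the play is $w$, which lies in $s$ and violates $\varphi_w$. Otherwise an output first deviates at some position $t$, and then $\varphi_w$ fails on every continuation. Since $w_{\ge t}\in w_{<t}^{-1}s$, Proposition 2(b) gives an environment strategy that enforces $w_{<t}^{-1}s$ on $\mathrm{in}(w_t)$. This strategy begins with the input just played, so the environment can follow it. The resulting play lies in $s$ and violates $\varphi_w$. ∎

**The guarantee.** By (F1) there is a finite set $\mathcal W$ of ultimately periodic words that meets $s'\setminus s$ whenever $s,s'\in\mathcal R$ and $s'\not\subseteq s$.

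Add input propositions that encode a *tag* from $\{0,1,\#\}\uplus\mathcal W$. Unused codes will occur in no flagging word. The assumption, its residuals and the formulas $\varphi_w$ ignore tags. Put
$$\varphi=\bigvee_{w\in\mathcal W}\big([\text{tag}=w]\wedge\varphi_w\big).$$

For $s\in\mathcal R$, let $\mathrm{Test}(s)$ be the set of tagged inputs $(\mathrm{in}(w_0),w)$ with $w\in\mathcal W\setminus s$. The trigger is simple, so $\mathrm{Good}$ does not depend on its argument. By Lemma 3 and the choice of $\mathcal W$,
$$\{s'\}\times\mathrm{Test}(s)\subseteq\mathrm{Good}\quad\Longleftrightarrow\quad s'\subseteq s.\tag{2}$$

**The monitors.** As $\gamma$ is not tame, some greedy path from $K$ to a fork repeats a residual. So there are $x,y,z\in\Sigma^*$, with $y\ne\varepsilon$, such that every $xy^kz$ with $k\geq 0$ is a greedy path from $K$ to the same fork $q$. Choose an input $b$ and outputs $o_1,o_2$ such that
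$$s_1=(b,o_1)^{-1}q\quad\text{and}\quad s_2=(b,o_2)^{-1}q$$
are distinct minimal successors.

For $c=c_1\cdots c_k\in\{0,1\}^*$, let $\langle c\rangle$ be the input word $\mathrm{in}(xy^kz)\,b$, tagged as follows. The letters of the $j$th copy of $y$ carry $c_j$, and all other letters carry $\#$. The map $c\mapsto\langle c\rangle$ is injective.

A *stem* is a strict prefix $p$ of some $\langle c\rangle$. Let $\rho(p)$ be the prefix of $xy^{|c|}z$ of length $|p|$. This does not depend on the choice of $c$. Indeed, if $p$ has a tag $\#$ after its first $|x|$ letters, then $p$ determines $c$. Otherwise $\rho(p)$ is a prefix of $xy^\omega$. No $\langle c\rangle$ is a stem, since it has $|xz|+1$ tags $\#$ and every stem has fewer.

For $L_1,L_2\subseteq\{0,1\}^*$ define
$$\Lambda(L_1,L_2)=\bigcup_{p\text{ stem}}p\cdot\mathrm{Test}\big(\rho(p)^{-1}K\big)\ \cup\ \bigcup_{j=1,2}\ \bigcup_{c\in L_j}\langle c\rangle\cdot\mathrm{Test}(s_j).$$
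In each word of this language the last letter, and only the last, has a tag in $\mathcal W$. So the language is prefix-free. Its first part is regular, because a finite automaton can recognise stems and track $\rho(p)^{-1}K$.

**Lemma 4.** *Let $L(M)=\Lambda(L_1,L_2)$. Then $\pi_M$ is realisable iff $L_1\cap L_2=\emptyset$. If $\pi_M$ is realised by $M\blacktriangleright C$ for a wrapper $C$, then some regular language contains $L_1$ and is disjoint from $L_2$.*

*Proof.* By (1) and (2), a strategy $g$ is a witness for $K\in\mathrm{Safe}_{\mathrm{full}}(\mathrm{Good})$ iff

- (i) $g[p]^{-1}K\subseteq\rho(p)^{-1}K$ for every stem $p$, and
- (ii) $g[\langle c\rangle]^{-1}K\subseteq s_j$ for $j=1,2$ and every $c\in L_j$.

Suppose that $L_1\cap L_2=\emptyset$. Let $g$ produce $\rho(p)$ on each stem $p$. On the last letter of $\langle c\rangle$, let it output $o_1$ if $c\in L_1$, and $o_2$ otherwise. Then (i) and (ii) hold. By Theorem 1 and Proposition 2(c), $\pi_M$ is realisable.

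Conversely, let $f$ realise $\pi_M$. Then $f$ realises $K\to M{:}\varphi$, and by the proof of Theorem 1 it is itself a witness.

We show by induction on $p$ that (i) holds with equality for $f$. This is clear for the empty stem. Suppose that it holds for $p$ and that $pa$ is a stem. Then $f[pa]^{-1}K$ and $\rho(pa)^{-1}K$ are successors of the same residual on the same input. The second is minimal, because $\rho(pa)$ is a greedy path, and by (i) it contains the first. So they are equal.

In particular, the residual before the last letter of $\langle c\rangle$ is $q$. By minimality of $s_1$ and $s_2$, condition (ii) also holds with equality. Hence
$$S=\{c\in\{0,1\}^*\mid f[\langle c\rangle]^{-1}K=s_1\}$$
contains $L_1$ and is disjoint from $L_2$. In particular $L_1\cap L_2=\emptyset$.

Finally, let $f=M\blacktriangleright C$. The word $\langle c\rangle$ has no tag in $\mathcal W$, so $M$ never flags while it is read, however $C$ resets it. Thus $f[\langle c\rangle]$ is produced by the finite machine $C$ with the flag bit fixed to $0$. A finite automaton reading $c$ can track both the state of $C$ and the residual of $K$. So $S$ is regular. ∎

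We now derive the three claims.

(a) Let $L_1$ be the set of words with equally many zeros and ones, and let $L_2$ be its complement. A monitor for $\Lambda(L_1,L_2)$ needs only finite control and one integer counter, which holds the difference between the two counts. By Lemma 4, $\pi_M$ is realisable. The only language that contains $L_1$ and avoids $L_2$ is $L_1$, which is not regular. So no wrapper suffices.

(b) Given finitely many DFAs, choose $c\ne c'$ such that $\langle c\rangle$ and $\langle c'\rangle$ lead to the same state in each of them. The regular languages $\Lambda(\{c\},\{c'\})$ and $\Lambda(\{c\},\{c\})$ then give the same answers. By Lemma 4, the first yields a realisable specification and the second does not.

(c) The word $\langle c\rangle$ is a homomorphic image of $c$, placed between a fixed prefix and a fixed suffix. So from context-free grammars for $L_1$ and $L_2$ we can compute one for $\Lambda(L_1,L_2)$. By Lemma 4, deciding realisability would decide disjointness of context-free languages over $\{0,1\}$, which is undecidable [4]. ∎
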